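# Tight bounds for approximating a minimum infeasible subset of jobs on a single machine with release dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the tightening of "no-good" cuts in branch-and-check algorithms for $1 \mid r_j \mid \sum w_j U_j$. Given $n$ jobs that cannot all be on time, the task is to find a smallest subset with the same property. Let $\lambda=\lceil p_{\max}/p_{\min}\rceil$. First we show that $2n$ feasibility checks suffice to come within a factor $\lambda$ of the minimum. For equal processing times this gives an exact polynomial algorithm. We then prove that every smaller constant factor is $\Sigma_2^p$-hard to achieve, for each fixed finite set of integer processing times with at least two values greater than 1. For unrestricted processing times, the factor $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard to achieve. Unless the polynomial hierarchy collapses, these limits apply to polynomial algorithms even when feasibility checks are free. They also apply to the number of nonzero coefficients in any linear infeasibility cut in the job variables.

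## 1 Introduction

We are given a set $N=\{1,\dots,n\}$ of jobs and one machine. Job $j$ has a processing time $p_j$ and a time window $[r_j,d_j]$. A set of jobs is *feasible* if its members can be processed inside their windows, without overlap or preemption. For an infeasible set $N$, let $\kappa(N)$ be the smallest cardinality of an infeasible subset. We ask how closely $\kappa(N)$ can be approached.

The question comes from the branch-and-check algorithm of Sadykov [13] for $1 \mid r_j \mid \sum w_j U_j$. There a master problem proposes a set of on-time jobs. If this set is infeasible, a "no-good" cut forbids one of its infeasible subsets. Sadykov extracts the subset with a modification of the Carlier algorithm [3], and his experiments show that this tightening matters greatly. He remarks that a minimum subset appears very hard to find, and his method comes with no bound on the size of its output.

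The complexity of checking feasibility is well understood. The problem is $\mathcal{NP}$-complete in the strong sense [11]. Garey et al. [7] solved it in $O(n\log n)$ time for equal processing times, and Sgall [16] gave a polynomial algorithm for processing times in $\{1,p\}$. Elffers and de Weerdt [5] proved that it is $\mathcal{NP}$-complete for any two fixed processing times greater than 1. However, $\mathcal{NP}$-hardness says little about tightening, because a branch-and-check algorithm already solves the feasibility problem many times. We therefore treat a feasibility check as an elementary operation.

Several general methods use repeated checks to shrink an infeasible set, among them the deletion filter [4] and QuickXplain [10]. Such methods are widely used in logic-based Benders decomposition [9, 15, 20]. They can guarantee minimality under inclusion, but this does not bound the cardinality. Finding a minimum infeasible subsystem is $\mathcal{NP}$-hard for linear inequalities [1] and $\Sigma_2^p$-hard for clauses [12]. A recent exact approach for mixed-integer programs is due to Fischetti [6]. Umans [19] and Ta-Shma et al. [18] proved strong inapproximability results for $\Sigma_2^p$ problems on formulas and circuits. We know of no published bounds of this kind for single machine scheduling.

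Our main contribution is to determine the best approximation ratio when feasibility checks are available. Let $\lambda=\lceil p_{\max}/p_{\min}\rceil$.

1. An infeasible subset with at most $\lambda\kappa(N)$ jobs can be found with $2n$ checks (Theorem 1). For equal processing times the subset is minimum.
2. Fix a finite set of integer processing times with at least two values greater than 1. Then every constant ratio below $\lambda$ is $\Sigma_2^p$-hard to achieve (Theorem 2).
3. With unrestricted processing times, it is $\Sigma_2^p$-hard to distinguish $\kappa(N)\le n^{\varepsilon}$ from $\kappa(N)\ge n^{1-\varepsilon}$ (Theorem 3).

For example, unless the polynomial hierarchy collapses, the best ratio is exactly 2 for processing times in $\{2,3\}$. It is exactly 3 for the range $25,\dots,75$, which is one of the ranges tested in [13]. The only fixed sets for which the best ratio remains undetermined are those of the form $\{1,p\}$.

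Section 2 defines the model and relates it to general cuts. Section 3 presents the algorithm and compares it with the modified Carlier algorithm. Section 4 develops a construction that can be applied to its own output, and Section 5 derives both lower bounds from it. Conclusions are drawn in Section 6.

## 2 Infeasibility cuts and feasibility checks

All data are integers, with $p_j\ge1$ and $r_j+p_j\le d_j$. Rounding the starting times down preserves feasibility, so we only consider integer starting times. A job is *fixed* if $d_j-r_j=p_j$. For a nonempty set $S$ of jobs, let $d_S=\max_{j\in S}d_j$.

A *tightening algorithm* receives an infeasible set $N$ and returns an infeasible subset. It runs in polynomial time, where a feasibility check counts as one step. The checks may concern any instances that the algorithm constructs, and not only subsets of $N$. The algorithm has *ratio* $f$ if its output always has at most $f\kappa(N)$ jobs.

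If such an algorithm decides a $\Sigma_2^p$-hard problem, then $\Sigma_2^p=\mathcal P^{\mathcal{NP}}$ and the polynomial hierarchy collapses. Notice also that the question "is $\kappa(N)\le k$?" belongs to $\Sigma_2^p$, since it asks for a small subset all of whose orderings fail.

Let the binary variable $x_j$ indicate that job $j$ is on time. We take $N$ to be the set proposed by the master problem, so the solution to be cut off is the all-ones vector. An infeasible subset $S$ gives the no-good cut $\sum_{j\in S}x_j\le|S|-1$.

Conversely, suppose that $\sum_j a_jx_j\le a_0$ is valid for all feasible sets and is violated by the all-ones vector. The set $\{j:a_j>0\}$ then violates it too, and is therefore infeasible. Thus $\kappa(N)$ is the least number of nonzero coefficients in *any* linear infeasibility cut in these variables. This includes cuts derived from constraint propagation, such as the generalized tightening inequalities of [13].

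A cut generator only receives solutions of the master problem. In [13] the master contains the relaxation of Sadykov and Wolsey [14], which is a subfamily of the *energetic inequalities* [2]

$$
\sum_{j\in N}\big(\min\{b-a,\;p_j,\;r_j+p_j-a,\;b-d_j+p_j\}\big)^+x_j\le b-a\qquad \forall\, a<b. \tag{1}
$$

The coefficient of $x_j$ is the least time that job $j$ can spend in $[a,b]$ when it is on time. We say that $N$ *satisfies* (1) if the all-ones vector does. Our hard instances will have this property, and the following lemma is used to verify it.

**Lemma 1** *Suppose that $N$ becomes feasible if the due date of job $i$ alone is raised to $d_i'$, and also if the due date of job $k$ alone is raised to $d'_k$. If $d_i'\le d_k-p_k$, then $N$ satisfies (1).*

**Proof.** If $b\ge d_i'$, raising the due date of $i$ does not change its coefficient. Otherwise $b\le d_k-p_k$, and the coefficient of $k$ is zero both before and after its due date is raised. In either case the inequality for $[a,b]$ coincides with that of a feasible instance. □

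## 3 The sweep algorithm

The algorithm rests on the next lemma. It bounds the size of a feasible set that is suitably placed relative to a minimal infeasible set.

**Lemma 2** *Let $C\subseteq N$ be an infeasible set whose proper subsets are feasible. Let $A\subseteq N$ be a feasible set such that*

- *$d_j\le d_C$ for all $j\in A$, and*
- *$r_i\le r_j$ for all $i\in C\setminus A$ and $j\in A$.*

*Then $|A|<\lambda|C|$.*

**Proof.** Suppose that $|A|\ge\lambda|C|$. Fix a feasible schedule $\pi$ of $A$, and let $a_1,a_2,\dots$ be its jobs in order. We build a feasible schedule of $C$ from right to left, which gives a contradiction.

We maintain the set $U\subseteq C$ of jobs not yet placed and an index $h$ such that

$$
h\ge\lambda|U|,\qquad U\cap A\subseteq\{a_1,\dots,a_h\}. \tag{2}
$$

While $U\neq\emptyset$, let $t$ be the completion time of $a_h$ in $\pi$. The jobs of $C\setminus U$ will be feasibly scheduled, with none starting before $t$. Initially $U=C$ and $h=|A|$. Each step has two cases.

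1\. One of the jobs $a_{h-\lambda+1},\dots,a_h$ belongs to $U$. Let $a_i$ be the last such job. Place it as in $\pi$, remove it from $U$, and set $h:=i-1$.

2\. None of these jobs belongs to $U$. Let $s$ be the starting time of $a_{h-\lambda+1}$ in $\pi$. Then $t-s\ge\lambda p_{\min}\ge p_{\max}$. Every job of $U$ is released by time $s$. For $U\cap A$ this follows from (2), and for $U\setminus A$ it follows from the hypothesis.

We claim that $d_U\ge t$. Otherwise $d_U<t\le d_C$, so $U$ is a proper subset of $C$ and has a feasible schedule. That schedule ends before $t$, and together with the jobs already placed it makes $C$ feasible. Hence some $j\in U$ has $d_j\ge t$. Place $j$ inside $[s,t]$, remove it from $U$, and set $h:=h-\lambda$.

In both cases one job is placed and $h$ decreases by at most $\lambda$. All the stated conditions are preserved, so after $|C|$ steps the whole of $C$ is feasibly scheduled. □

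Number the jobs so that $r_1\le\dots\le r_n$, and let $D_1<\dots<D_e$ be the distinct due dates. Define

$$
B(i,l)=\{j\in N:\ j\ge i,\ d_j\le D_l\}.
$$

These sets shrink as $i$ increases and grow as $l$ increases. Algorithm 1 follows the boundary between the feasible and the infeasible ones.

**Algorithm 1** The sweep algorithm

```
1: S := N;  i := 1;  l := 1;
2: while l ≤ e do
3:     if B(i,l) is feasible then
4:         l := l + 1;
5:     else
6:         if |B(i,l)| < |S| then S := B(i,l);
7:         i := i + 1;
8: return S.
```

**Theorem 1** *Algorithm 1 makes at most $2n$ feasibility checks and returns an infeasible set with at most $\lambda\kappa(N)$ jobs.*

**Proof.** The set $B(n,l)$ has at most one job and is feasible, so $i$ never exceeds $n$. Every check increases $i$ or $l$, which gives the bound $2n$.

Let $C$ be a minimum infeasible subset, and choose $l^*$ with $D_{l^*}=d_C$. The set $B(1,l^*)$ contains $C$. Let $i^*$ be the largest index for which $B(i^*,l^*)$ is infeasible, and put $A=B(i^*+1,l^*)$. The jobs of $C\setminus A$ have indices at most $i^*$, so Lemma 2 applies. It gives

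$$
|B(i^*,l^*)|\le|A|+1\le\lambda|C|.
$$

The algorithm cannot increase $l$ beyond $l^*$ while $i\le i^*$. It therefore passes from $i^*$ to $i^*+1$ at some $l\le l^*$. At that moment it has found the infeasible set $B(i^*,l)\subseteq B(i^*,l^*)$. □

Using the feasibility test of [7], we obtain the following.

**Corollary 1** *For equal processing times, a minimum infeasible subset can be found in $O(n^2\log n)$ time.* □

**Remark.** The output $S$ can also be made minimal under inclusion, using $|S|$ further checks.

**Example.** The modified Carlier algorithm [13, Algorithm 1] can return $n-3$ jobs when $\kappa(N)=3$. This happens even when all processing times equal 2 and $N$ satisfies (1).

For $t\ge2$, let $E_t$ consist of $t$ fixed jobs with windows $[3i-2,3i]$, $i=1,\dots,t$, and one job with window $[0,3t+1]$. The fixed jobs leave only gaps of length 1, so $E_t$ is infeasible. All its proper subsets are feasible. The set also becomes feasible if we add 1 to the due date of either the first fixed job or the non-fixed job. By Lemma 1, $E_t$ satisfies (1).

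Let $N$ be the union of $E_t$ and a copy of $E_2$ translated by $5t+3$. The two parts occupy disjoint time intervals, so $N$ satisfies (1) and $\kappa(N)=3$.

At each node, the modified Carlier algorithm constructs the Schrage schedule and uses only the jobs up to the first late one. Branching only shrinks windows, and a new release date never exceeds the due date of that late job. By induction, the release dates in $E_t$ stay at most $3t+1$. The Schrage schedule therefore completes $E_t$ first, by time $5t+3$, and its first late job belongs to $E_t$. The output is an infeasible subset of $E_t$, hence $E_t$ itself. Algorithm 1 returns three jobs on this instance.

## 4 Switches

A *switch of length $T$* is a feasible set $G$ of jobs, with windows in $[0,T+1]$, that has no feasible schedule ending by time $T$. A subset of $G$ is *active* if it also has no feasible schedule ending by time $T$. Let $\alpha(G)$ be the smallest cardinality of an active subset.

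Let $N(G)$ be obtained from $G$ by adding a fixed job that starts at time $T$. A subset of $N(G)$ is infeasible exactly when it consists of this job and an active set. Hence

$$
\kappa(N(G))=\alpha(G)+1. \tag{3}
$$

A set $F\subseteq G$ of fixed jobs is a *$p$-frame* if every subinterval of $[0,T+1]$ left idle by $F$ is shorter than $p$. A frame thus prevents any further job of length $p$ from being processed inside the switch. If $p>T+1$, the empty set is a $p$-frame.

Let $H$ be a formula in conjunctive normal form with distinguished variables $y_1,\dots,y_m$. A set $X\subseteq\{1,\dots,m\}$ is a *conflict* if $H\wedge\bigwedge_{c\in X}y_c$ is unsatisfiable. We assume that $\{1,\dots,m\}$ is a conflict, and we denote the smallest cardinality of a conflict by $\theta$.

Fix integers $p>q\ge2$ and a switch $G$ of length $T$ with a $p$-frame $F$. We build a new switch $G'$ from $m$ copies of $G$ and a set of *core* jobs. A core job is *long* or *short*, with processing time $p$ or $q$. The aim is that activating $G'$ requires activating the copies indexed by a conflict.

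The blocks and shared bins below are those used by Elffers and de Weerdt [5] to encode satisfiability. We add the bins that contain switches, and a variable $z$ that makes the whole instance a switch again. All the properties we need are proved here.

**Clauses and literals.** Let $K_1,\dots,K_w$ be the unit clauses $(y_1),\dots,(y_m)$ followed by the clauses of $H$. Insert a new variable $z$, as a positive literal, into every $K_c$. List all literals as $L_1,\dots,L_R$, with each variable followed by its negation, and with $L_{R-1}=z$.

**Rows and blocks.** A *wall* is a fixed short job. Starting at time 0, we lay out rows $1,\dots,R$, with one wall between consecutive rows. Row $s$ consists of consecutive intervals $(s,0),(s,1),\dots,(s,w)$, called *blocks*, followed by one spare time unit. Block $(s,0)$ has length $p+2q$, and the other blocks have length $p+q$. Let $\tau$ be the end of block $(R,w)$.

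Table 1 lists the jobs of each block. A *pair* consists of two jobs of equal length, called *urgent* and *relaxed*. Their release dates are negative and are specified below. For $c\ge1$, let $\Delta_{sc}=p+q$ if $L_s\in K_c$, and $\Delta_{sc}=p+q-1$ otherwise.

| Block | Narrow job | Wide job | Pairs | Urgent due date | Relaxed due date |
|---|---|---|---|---|---|
| $(s,0)$, $s$ odd | short, $[1,2q]$ | short, $[0,p+2q+1]$ | one long | $p+q+1$ | $p+2q$ |
| $(s,0)$, $s$ even | short, $[q+1,p+q]$ | long, $[0,p+2q+1]$ | one short | $q$ | $p+2q$ |
| $(s,c)$, $c\ge1$ | none | none | one long, one short | $\Delta_{sc}$ | $p+q+1$ |

Table 1: The jobs of a block, with times measured from the start of the block

The length of a block equals the total length of its unpaired jobs and one job from each of its pairs.

**Bins.** Going left from time 0, we alternate walls and intervals called *bins*, beginning with a wall. Every pair is assigned to one bin. In the list below, times are measured from the left end of the bin, and every relaxed job is released at that left end. From right to left, the bins are as follows.

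1. For $c=1,\dots,w$, there is a bin of length $q$ for the short pair of $(1,c)$. Its urgent job is released at time 1.
2. For each block $(s,c)$ with $s<R$ that has a long pair, taken in chronological order, there is a *shared* bin of length $p+q$. It serves this long pair and the short pair of $(s+1,c)$. The urgent long job is released at time $q$, and the urgent short job at time $p$.
3. For $c=1,\dots,w$, there is a bin for the long pair of $(R,c)$. Its urgent job is released at time 1. If $c>m$, the bin has length $p$. If $c\le m$, it has length $p+T+1$ and contains a reflected copy $G_c$ of $G$, in which each window $[r,d]$ becomes $[p+T+1-d,\;p+T+1-r]$.

For pairs of the same length, the order of the bins from right to left agrees with the order of the blocks from left to right. An active subset of $G_c$ must occupy the unit $[p,p+1]$ of its bin, while any other subset can leave that unit free.

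Let $G'$ be the set of all these jobs. For $S\subseteq G'$, put

$$
X(S)=\{c\le m:\ S\cap G_c\text{ is active}\}.
$$

**Lemma 3** *The set $G'$ is feasible. If $S\subseteq G'$ and $X(S)$ is not a conflict, then $S$ has a feasible schedule ending by time $\tau$.*

**Proof.** Suppose that a truth assignment satisfies every $K_c$ with $c>m$ or $c\in X(S)$. We schedule $S$ together with all core jobs.

If $L_s$ is true, fill block $(s,0)$ with its wide, narrow and relaxed jobs, in this order. The remaining blocks of the row start without delay.

If $L_s$ is false and $s$ is odd, start the narrow, urgent and wide jobs at times $1$, $q+1$ and $p+q+1$ of the block. If $L_s$ is false and $s$ is even, start the urgent, narrow and wide jobs at times $0$, $q+1$ and $2q+1$. In both cases the remaining blocks of the row start one unit late. All these placements respect Table 1, because $p>q\ge2$.

For each $c\ge1$, choose $s_c$ such that $L_{s_c}$ is a true literal of $K_c$. If there is none, put $s_c=R+1$. In block $(s,c)$ we process

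- the urgent short job and then the relaxed long job, if $s<s_c$;
- both urgent jobs, if $s=s_c$;
- the urgent long job and then the relaxed short job, if $s>s_c$.

In the first and third cases, the urgent job ends by $p+1\le p+q-1$, and the relaxed job ends by $p+q+1$. In the second case there is no delay and $\Delta_{sc}=p+q$. Thus all due dates are met.

The remaining job of each pair goes to its bin. A bin of the first kind receives a relaxed job. A shared bin receives at least one relaxed job, which we process first.

A bin of the third kind receives a relaxed job if $K_c$ is satisfied. This job runs in $[0,p]$, which leaves room for all of $G_c$ when $c\le m$. If $K_c$ is not satisfied, then $c\le m$ and $S\cap G_c$ is not active. The urgent job then runs in $[1,p+1]$, followed by $S\cap G_c$.

The schedule ends at $\tau$ if $z$ is false, and at $\tau+1$ otherwise. Any assignment with $z$ true proves the first statement. For the second, take $z$ false and satisfy $H\wedge\bigwedge_{c\in X(S)}y_c$. □

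**Lemma 4** *Let $S\subseteq G'$ contain all core jobs and the $m$ copies of $F$. If $S$ has a feasible schedule ending by time $\tau$, then $X(S)$ is not a conflict.*

**Proof.** Fix such a schedule. Each bin holds at most one long core job. For a bin without a switch, this is clear from its length. In a bin with a switch, the frame leaves a leftmost idle interval shorter than $2p$, and all other idle intervals are shorter than $p$.

1\. We prove the following claim for each block $[t,t']$, by induction in chronological order. *Each pair of the block has one job in its own bin. Its other job, and the unpaired jobs of the block, run inside $[t,t'+1]$.*

By induction, the jobs of earlier blocks leave only one free unit in each earlier row. They also leave only one free unit between the start of the current row and time $t+1$. Core jobs have length at least 2. Therefore every job of the current block runs either inside $[t,t'+1]$ or in a bin. Only paired jobs can use a bin, and their release dates exclude the bins to the left of their own.

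Consider a long pair of the block. Every bin to the right of its own either has length $q$ or holds a long job from an earlier block. So the pair can use only its own bin, and for at most one job.

Consider a short pair of the block. Every bin to the right of its own is completely filled by jobs from earlier blocks. Its own bin either has length $q$ or is shared and holds a long job from the previous row. Again the pair can use only its own bin, and for at most one job.

Thus $[t,t'+1]$ contains the unpaired jobs and at least one job from each pair. These account for $t'-t$ units, so no further core job fits. This proves the claim.

2\. Call a pair *early* if its urgent job is the one processed after time 0. Call row $s$ *delayed* if a job of block $(s,0)$ ends one unit after that block. By part 1, the same then happens in every later block of the row. We establish four facts.

(a) *At least one of two pairs sharing a bin is early.* Otherwise both urgent jobs would use the last unit of the bin.

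(b) *The short pair of $(1,c)$ is early. If $c>m$ or $c\in X(S)$, the long pair of $(R,c)$ is early.* In each case the urgent job does not fit into its bin. For $c\in X(S)$, the reason is that the unit $[p,p+1]$ is occupied and the frame leaves no room to its right. In the other cases it follows from the length of the bin.

(c) *If the pair of $(s,0)$ is early, then row $s$ is delayed.* Otherwise the narrow, wide and urgent jobs fill the block exactly. The narrow job can be neither first nor last. The urgent job cannot be last, since its due date is less than $p+2q$. So the urgent job is first and the narrow job is second. For odd $s$, the narrow job then ends at $p+q>2q$. For even $s$, it starts at $q<q+1$. Both are impossible.

(d) *If both pairs of $(s,c)$ are early, where $c\ge1$, then $L_s\in K_c$ and row $s$ is not delayed.* Indeed, both urgent jobs must end by $\Delta_{sc}$.

3\. By (a) and (c), at least one of the two rows of each variable is delayed. Hence some assignment makes $L_s$ true for every row $s$ that is not delayed. The schedule ends by $\tau$, so row $R$ is not delayed and $z$ is false.

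Let $c>m$ or $c\in X(S)$. By (a) and (b), the $R$ blocks $(1,c),\dots,(R,c)$ have at least $(R-1)+2$ early pairs. One of these blocks has two, so $K_c$ is satisfied by (d). Since $z$ is false, the assignment satisfies $H$ and all $y_c$ with $c\in X(S)$. □

Now translate $G'$ so that its leftmost bin starts at time 0, and let $T'$ be the image of $\tau$. Let $\gamma$ be the number of core jobs. It is $O(Rw)$ and does not depend on $p$, $q$ or $G$. When forming $N(G')$, we give the added fixed job processing time $q$.

**Proposition 1** *The set $G'$ is a switch of length $T'$, and:*

1. *$|G'|=\gamma+m|G|$ and $T'+1\le 2p\gamma+m(T+1)$;*
2. *$\theta\,\alpha(G)\le\alpha(G')\le\gamma+m|F|+\theta\,\alpha(G)$;*
3. *$N(G')$ satisfies (1).*

**Proof.** All windows lie in $[0,T'+1]$, and $G'$ is feasible by Lemma 3. The set $X(G')=\{1,\dots,m\}$ is a conflict, so Lemma 4 shows that $G'$ is a switch.

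1\. The first formula is immediate. The number $T'+1$ is the total processing time of the core, plus $R\le\gamma$ spare units, plus $m(T+1)$.

2\. If $S$ is active, then $X(S)$ is a conflict by Lemma 3. This gives the lower bound. For the upper bound, take the core, all copies of $F$, and a smallest active subset of $G_c$ for each $c$ in a smallest conflict. This set is active by Lemma 4.

3\. Let $k$ be the added fixed job. Raising its due date by 1 makes $N(G')$ feasible.

Let $i$ be the urgent job of block $(R-1,0)$, and instead raise its due date to that of its relaxed partner. Use the schedule of Lemma 3 with $z$ true and with $s_c=R-1$ for all $c$. Exchange $i$ with its partner, so that their bin receives the relaxed long job. That bin now also has room for the urgent short job of $(R,0)$. Block $(R,0)$ can therefore be scheduled as for a true literal, and row $R$ runs without delay. So $N(G')$ is again feasible.

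The new due date of $i$ is at most $T'=d_k-p_k$, and Lemma 1 applies. □

## 5 Lower bounds

We reduce from the $\Sigma_2^p$-complete problem of deciding a sentence $\exists a\,\forall b\;\varphi(a,b)$, where $\varphi$ is a Boolean formula [17]. The following lemma is essentially due to Umans [19]. The Appendix proves it in the form that we need.

**Lemma 5** *Fix $0<\delta<1/2$. From a sentence as above, one can construct in polynomial time a formula $H$ with distinguished variables $y_1,\dots,y_m$. The number $m$ is at least the length of the sentence, the set $\{1,\dots,m\}$ is a conflict, and:*

1. *if the sentence is true, then $\theta\le m^{\delta}$;*
2. *if the sentence is false, then $\theta\ge(1-\delta)m$.*

By padding the sentence, we may assume that $m$ exceeds any given constant.

The first lower bound uses a switch that needs $\lambda$ times as many jobs to be activated as to keep long jobs out.

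**Theorem 2** *Let $P$ be a fixed finite set of positive integers with at least two elements greater than 1. Let $\lambda=\lceil\max P/\min P\rceil$ and $0<\varepsilon<1/3$. For infeasible sets $N$ of $n$ jobs with processing times in $P$, it is $\Sigma_2^p$-hard to distinguish*

$$
\kappa(N)\le(1+\varepsilon)\,\frac n\lambda\qquad\text{from}\qquad\kappa(N)\ge(1-\varepsilon)\,n.
$$

*This holds even if $N$ satisfies (1) and all dates are polynomially bounded in $n$.*

**Proof.** Let $u=\min P$ and $p=\max P$, and choose $q\in P$ with $2\le q<p$. Notice that $\lambda\ge2$. Apply Lemma 5 with $\delta=\varepsilon/2$, and put $M=\gamma+1$.

Divide $[0,\lambda uM]$ into $\lambda M$ positions of length $u$. The set $G$ has $\lambda M$ jobs, all of length $u$. Of these, $M$ are fixed in positions $1,\ \lambda+1,\ \dots,\ (M-1)\lambda+1$ and form the set $F$. The others have the window $[0,\lambda uM]$.

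The whole set $G$ fills the interval exactly. Every proper subset can be scheduled with the last position empty. So $G$ is a switch of length $\lambda uM-1$ with $\alpha(G)=\lambda M$. Since $(\lambda-1)u<p$, the set $F$ is a $p$-frame.

Let $N=N(G')$. Its processing times lie in $P$, and $n=(\lambda m+1)M$. We apply (3) and Proposition 1, with $m$ sufficiently large. If the sentence is true, then

$$
\kappa(N)\le(1+m+\lambda m^\delta)M\le(1+\varepsilon)mM\le(1+\varepsilon)\,n/\lambda.
$$

If it is false, then

$$
\kappa(N)\ge(1-\delta)\lambda mM\ge(1-\varepsilon)\,n.
$$

The last statement of the theorem follows from parts 1 and 3 of Proposition 1. □

For the second lower bound we amplify the gap by self-composition, a standard device. It is effective here because the core contributes only an additive term to $\alpha(G')$.

**Theorem 3** *Let $0<\varepsilon<1/2$. For infeasible sets $N$ of $n$ jobs, it is $\Sigma_2^p$-hard to distinguish*

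$$
\kappa(N)\le n^{\varepsilon}\qquad\text{from}\qquad\kappa(N)\ge n^{1-\varepsilon}.
$$

*This holds even if $N$ satisfies (1), all data are polynomially bounded in $n$, and the number of distinct processing times is bounded by a constant. The polynomial and the constant depend on $\varepsilon$.*

**Proof.** Apply Lemma 5 with $\delta=\varepsilon/2$. There is a constant $\beta$, depending only on $\varepsilon$, such that $\gamma\le m^{\beta}$. Put $h=\lceil2(\beta+1)/\varepsilon\rceil$.

Let $G^0$ be a single job with processing time 2 and window $[0,2]$. It is a switch of length $T_0=1$ with $\alpha(G^0)=1$. Given the switch $G^i$ of length $T_i$, apply the construction of Section 4 with $q=2$, $p=T_i+2$ and the empty frame. Call the result $G^{i+1}$. Proposition 1 gives

$$
|G^{i+1}|=\gamma+m|G^i|,\qquad T_{i+1}+2\le(2\gamma+m)(T_i+2),
$$

$$
\theta\,\alpha(G^i)\le\alpha(G^{i+1})\le\gamma+\theta\,\alpha(G^i).
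$$

Let $N=N(G^h)$. It satisfies (1), has at most $h+1$ distinct processing times, and

$$
m^h\le n\le(\gamma+2)\,m^h.
$$

As $h$ is constant, the construction takes polynomial time and the data are polynomially bounded.

For sufficiently large $m$, both $h\gamma+2$ and $2^h(\gamma+2)$ are at most $m^{\beta+1}\le m^{\varepsilon h/2}$. If the sentence is true, then

$$
\kappa(N)\le(h\gamma+2)\,m^{\delta h}\le m^{\varepsilon h}\le n^{\varepsilon}.
$$

If it is false, then $\kappa(N)\ge(m/2)^h$. Therefore $n/\kappa(N)\le2^h(\gamma+2)\le n^{\varepsilon}$. □

**Corollary 2** *Suppose that $\Sigma_2^p\neq\mathcal P^{\mathcal{NP}}$.*

1. *For every set $P$ as in Theorem 2, the best constant ratio of a tightening algorithm is exactly $\lceil\max P/\min P\rceil$.*
2. *For unrestricted processing times, no tightening algorithm has ratio $n^{1-\varepsilon}$, for any fixed $0<\varepsilon<1$.*

*The same statements hold if the algorithm may return any linear infeasibility cut in the variables $x_j$, and size is measured by the number of nonzero coefficients.*

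**Proof.** Theorem 1 gives the upper bound in part 1. With a smaller constant ratio, the size of the output would separate the two cases of Theorem 2 for a sufficiently small $\varepsilon$. With ratio $n^{1-\varepsilon}$, it would separate the two cases of Theorem 3 applied with $\varepsilon/3$. The extension to general cuts was explained in Section 2. □

## 6 Conclusions

We have bounded from both sides how far a no-good cut can be shortened in polynomial time with the help of feasibility checks. A sweep with $2n$ checks achieves the ratio $\lceil p_{\max}/p_{\min}\rceil$. Unless the polynomial hierarchy collapses, this ratio is optimal for every fixed finite set of processing times with two values greater than 1. Under the same assumption, the trivial ratio $n$ of the untightened cut cannot be improved to $n^{1-\varepsilon}$ in general. Cuts based on more elaborate polynomial-time propagation are subject to the same limits.

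These results concern the size of a single cut in the worst case. They do not bound the number of cuts needed by a branch-and-check algorithm, and we have not tested the sweep computationally.

The case $P=\{1,p\}$ remains open. There Theorem 1 and [16] give a polynomial algorithm with ratio $p$, but we do not know whether a minimum infeasible subset can be found in polynomial time.

## Appendix

Here we prove Lemma 5 by the disperser method of Umans [19]. We use the extractors of Guruswami, Umans and Vadhan [8, Theorem 1.5] in the following form.

*For every fixed $\delta>0$ there is a constant $\sigma\ge1$ with the following property. For all integers $\mu\ge1$ and $\ell\ge2\mu$ there is a map*

$$
\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^\mu,\qquad 2^d\le\ell^{\sigma},
$$

*computable uniformly in polynomial time. If $a$ is uniform on a set of at least $2^{2\mu}$ strings and $s$ is an independent uniform string, then $\mathrm{Ext}(a,s)$ is within total variation distance $\delta$ of the uniform distribution.*

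**Proof of Lemma 5.** Let $\ell$ be the number of existential variables. By adding unused ones, we may assume that $\ell$ is large and is at least the length of the original sentence. Put

$$
\mu=\Big\lceil\frac{\sigma+1}{\delta}\log_2\ell\Big\rceil,\qquad m=2^\mu.
$$

Then $2\mu\le\ell\le m$, and $m$ is polynomial in $\ell$. Identify $\{0,1\}^\mu$ with $\{1,\dots,m\}$, and define

$$
\Gamma(a)=\{\mathrm{Ext}(a,s):s\in\{0,1\}^d\},\qquad \Gamma^*(a)=\bigcup_{i=1}^{\ell}\Gamma(a_1\dots a_i\,0^{\ell-i}).
$$

We have $|\Gamma^*(a)|\le\ell^{\sigma+1}\le m^\delta$.

Let $Y\subseteq\{1,\dots,m\}$ with $|Y|<(1-\delta)m$. Fewer than $m^2$ strings $a$ satisfy $\Gamma(a)\subseteq Y$. Otherwise, for $a$ uniform on these strings, the output of $\mathrm{Ext}$ would always lie in $Y$, and its distance from the uniform distribution would exceed $\delta$.

It follows that the list $\mathcal L(Y)=\{a:\Gamma^*(a)\subseteq Y\}$ can be computed in polynomial time. We extend prefixes one bit at a time, and keep $a_1\dots a_i$ only if $\Gamma(a_1\dots a_i\,0^{\ell-i})\subseteq Y$. Fewer than $m^2$ prefixes of each length survive.

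Call $Y$ *admissible* if $|Y|<(1-\delta)m$ and, for every $a\in\mathcal L(Y)$, some $b$ makes $\varphi(a,b)$ false. Subsets of admissible sets are admissible. Admissibility can be verified in polynomial time from one string $b$ for each member of the list.

The Cook-Levin construction therefore yields, in polynomial time, a formula $H$ in conjunctive normal form in $y_1,\dots,y_m$ and auxiliary variables. The incidence vector of $Y$ extends to a satisfying assignment of $H$ exactly when $Y$ is admissible. A set $X$ is thus a conflict exactly when it has no admissible superset, that is, when $X$ itself is not admissible.

In particular, $\{1,\dots,m\}$ is a conflict. If the sentence is true with witness $a$, then $\Gamma^*(a)$ is not admissible, so $\theta\le m^\delta$. If the sentence is false, every set with fewer than $(1-\delta)m$ elements is admissible, so $\theta\ge(1-\delta)m$. □
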